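# On the completeness of isometry equivariant non-expansive operators for the topological comparison of images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group equivariant non-expansive operators (GENEOs), combined with persistent homology, give lower bounds for the natural pseudo-distance between two signals. The known proof that these bounds lose no information uses operators defined through that very pseudo-distance. We study instead the explicit family proposed for applications: convolutions with mixtures of a fixed number of radial Gaussians. We prove that the resulting degree 1 persistence diagrams determine every bounded, compactly supported planar image up to isometry. In every dimension $n\ge3$ the analogous statement is false, even if all linear GENEOs and all homological degrees are used. Nevertheless, the family is complete on piecewise polynomial images in every dimension. On any fixed pixel or voxel grid, finitely many of its operators give a pseudo-metric that is bi-Lipschitz equivalent to the natural pseudo-distance. None of these results assumes genericity.

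## 1. Introduction

Many learning tasks need a description of an image that forgets its position and orientation, and nothing else. Bergomi, Frosini, Giorgi and Quercioli [1] obtain invariant descriptions by applying GENEOs to the image and computing persistence diagrams of the outputs. Extending [2], they show under suitable hypotheses that the set of all GENEOs recovers the natural pseudo-distance $d_G$ [1, Theorem 6.6].

The operators in that proof send $\varphi$ to the constant $d_G(\varphi,\varphi')$, so evaluating them is the original problem. The experiments in [1] use a much smaller family, the isometry equivariant non-expansive operators (IENEOs). These are linear filters with radial kernels. A radial filter has no preferred direction, and a diagram records no position. It is therefore unclear how much of an image survives.

Our aim is to determine when all of it does. We prove three main results.

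- In the plane, IENEOs built from six Gaussians separate any two non-congruent images (Theorem 5.1).
- In dimension at least three, there are uncountably many non-congruent smooth images whose diagrams agree under every linear GENEO (Theorem 6.1).
- In every dimension, on the images of a fixed grid, a finite set of IENEOs recovers $d_G$ up to a constant factor (Theorem 7.1).

The closest earlier results concern topological transforms. The persistent homology transform is injective [4, 5, 6], but it depends on the pose of the shape. Curry, Mukherjee and Turner [6] give an invariant version that identifies generic simplicial complexes up to orthogonal maps. Solomon and Bendich [7] prove generic injectivity for diagrams of convolutions, using arbitrary discrete filters, which are not rotation equivariant. For heat flow on graphs, [8] gives an identifiability criterion and exhibits indistinguishable images. Linear GENEOs on finite domains are classified in [3], and bi-Lipschitz invariants for finite groups are built in [9, 10]. To our knowledge, no completeness theorem was available for the persistence of radial filters.

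We borrow several ideas. As in [7], we regard a linear family of filter outputs as the height functions of a single map. The polynomials of Section 4.4 are a standard tool for circular means [11]. Recovering unknown directions from moments comes from tomography [12]. Proposition A.2 is a dimension count in the style of [13], and the pigeonhole step in Theorem 7.1 is familiar from sorting-based invariants (cf. [10]). Our counterexample perturbs a sectoral harmonic, as is done in the study of nodal domains [14].

Section 2 states our assumptions, and Sections 3 and 4 fix the background and the model. Sections 5, 6 and 7 treat the plane, higher dimensions and finite sets of operators. Auxiliary results and proofs are collected in the appendices.

## 2. Epistemological setting

We follow the observer-based viewpoint of [1], with deliberately weak observers.

1. An observer applies one linear radial filter to the whole image.
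2. It reports one persistence diagram.
3. Different observers share no coordinates, so they are not told which of their features come from the same place.

A family of observers is *complete* if their reports determine the image up to isometry.

## 3. Mathematical background

Throughout, $n\ge2$ and homology has field coefficients. Let $f:\mathbb R^n\to\mathbb R$ be continuous and tend to zero at infinity. Between the sublevel sets of $f$ at any two distinct levels lies a manifold with compact boundary, so the persistent Betti numbers of $f$ are finite. Hence the diagrams $\mathrm{Dgm}_q(f)$ are defined, and the bottleneck distance satisfies [15]
$$d_{\rm match}(\mathrm{Dgm}_q f,\mathrm{Dgm}_q f')\le\|f-f'\|_\infty .$$
Diagrams at distance zero coincide. We write $\mathrm{Dgm}$ for $\mathrm{Dgm}_{n-1}$.

Suppose that $f$ is $C^n$. Its regular values are dense by Sard's theorem, and its sublevel sets do not change homotopy type near a non-zero regular value. Thus every non-zero birth or death is a critical value.

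For non-zero regular values $u\le v$, let $r_f(u,v)$ be the number of points of $\mathrm{Dgm}(f)$ born before $u$ and dying after $v$. Then
$$r_f(u,v)=\#\{\text{bounded components of }\{f>u\}\text{ that meet }\{f>v\}\}.\tag{1}$$
Indeed, by Alexander duality, winding numbers identify $H_{n-1}(\{f\le u\})$ with the locally constant functions on $\{f>u\}$ that vanish on the unbounded component, if there is one. The maps induced by inclusion become restrictions.

## 4. Mathematical model

### 4.1. Data representation

An *image* is a bounded measurable function $\varphi:\mathbb R^n\to\mathbb R$ with compact support, considered up to equality almost everywhere. It may change sign and have zero mean.

An image is *piecewise polynomial* if it is a finite sum of polynomials multiplied by indicator functions of $n$-simplices. It is *piecewise constant* if these polynomials are constants. Pixel images, voxel images and solid polyhedra are piecewise constant.

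### 4.2. Transformations on data

Let $G$ be the group of Euclidean isometries. Two images are *congruent* if $\varphi=\psi\circ g$ for some $g\in G$. The natural pseudo-distance is
$$d_G(\varphi,\psi)=\inf_{g\in G}\|\varphi-\psi\circ g\|_\infty .$$

### 4.3. Isometry equivariant non-expansive operators

Fix any $\sigma>0$ and any integer $m\ge(n+1)(n+2)/2$. In the plane, $m=6$ is allowed. Put
$$K_\tau(z)=e^{-(|z|-\tau)^2/2\sigma^2}.$$
Let $\mathcal K$ be the set of non-zero kernels $\sum_{i=1}^m a_iK_{\tau_i}$ with $\sum a_i^2=\sum\tau_i^2=1$. The IENEO associated with $K\in\mathcal K$ is $F_K\varphi=K*\varphi/\|K\|_1$. For $\mathcal S\subseteq\mathcal K$ set
$$\mathcal D^{\mathcal S}(\varphi,\psi)=\sup_{K\in\mathcal S}d_{\rm match}(\mathrm{Dgm}\,F_K\varphi,\mathrm{Dgm}\,F_K\psi),\qquad \mathcal D=\mathcal D^{\mathcal K}.$$
For $n=2$, these are the operators and the pseudo-metric of [1, Sections 7.2 and 7.3]. Each $\mathcal D^{\mathcal S}$ is $G$-invariant in both variables, and stability gives $\mathcal D^{\mathcal S}\le d_G$.

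### 4.4. Profiles and visible points

A *response* of $\varphi$ is a function $k*\varphi$ with $k$ smooth and radial. The *profile* $S_\varphi(x)$ is the push-forward of $\varphi(y)\,dy$ under $y\mapsto|x-y|$. It encodes the values of all responses at $x$, and it is supported within a bounded distance of $|x|$. Its even moments are the polynomials
$$P_j(x)=\int|x-y|^{2j}\varphi(y)\,dy,\qquad \Delta P_j=2j(2j+n-2)P_{j-1}.$$
Given two images $\varphi,\psi$, we call $x'$ a *partner* of $x$ if $S_\psi(x')=S_\varphi(x)\ne0$.

**Definition 4.1.** A point $x$ is *visible* for $\varphi$ if the gradients of the responses at $x$ span $\mathbb R^n$ and some response has a non-degenerate critical point at $x$. For $n\ge3$, this critical point is required to be a local maximum.

The visible set is open, since the spanning condition lets us move the critical point to any nearby position.

**Proposition 4.2.** *Assume $\mathcal D(\varphi,\psi)=0$.*

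1. *Every point with non-zero profile in the closure of the visible set of $\varphi$ has a partner.*
2. *Every non-empty open set of visible points contains a ball on which $S_\varphi=S_\psi\circ h$, for some diffeomorphism $h$ onto an open set.*

(Proved in Appendix B, like all the results of Sections 5–7.)

## 5. On the completeness of IENEOs in the plane

**Theorem 5.1.** *Two planar images $\varphi,\psi$ satisfy $\mathcal D(\varphi,\psi)=0$ if and only if they are congruent.*

We say that a planar image has a *single mode* if, in suitable polar coordinates, it has the form $\alpha(r)+\beta(r)\cos l\theta$ with $l\ge1$. Radial images are included. The theorem follows from Proposition 4.2 and the next three statements, which concern non-zero planar images.

**Proposition 5.2.** *Either the visible points of $\varphi$ are dense, or there are none and $\varphi$ has a single mode.*

**Proposition 5.3.** *Two images with the same set of non-zero profiles are congruent.*

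**Proposition 5.4.** *Two single-mode images with $\mathcal D(\varphi,\psi)=0$ are congruent.*

## 6. Beyond the plane

By the Riesz representation theorem, a bounded linear operator on $C_0(\mathbb R^n)$ commuting with $G$ is the convolution with a finite radial measure. The next obstruction therefore applies to all linear GENEOs on this space.

**Theorem 6.1.** *Let $n\ge3$. There are uncountably many pairwise non-congruent, smooth, non-negative images $\varphi$ such that, for every finite radial measure $\mu$ and every $q$, the diagram $\mathrm{Dgm}_q(\mu*\varphi)$ is the same for all of them.*

The ambiguity affects neither digital data nor typical continuous data.

**Theorem 6.2.** *Let $n\ge2$.*

1. *Two piecewise polynomial images with $\mathcal D(\varphi,\psi)=0$ are congruent.*
2. *For every open ball $B$, there is an open dense set of $\varphi\in C_0(B)$ such that every image $\psi$ with $\mathcal D(\varphi,\psi)=0$ is congruent to $\varphi$.*

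## 7. Approximating $d_G$ with finitely many operators

Let $\mathcal K_0$ be any $L^1$-dense subset of $\mathcal K$.

**Theorem 7.1.** *Let $V$ be a finite-dimensional vector space of piecewise constant images on $\mathbb R^n$, for instance all the images on a fixed grid. There are a finite set $\mathcal S\subset\mathcal K_0$ and a constant $C$ such that*
$$\mathcal D^{\mathcal S}(\varphi,\psi)\le d_G(\varphi,\psi)\le C\,\mathcal D^{\mathcal S}(\varphi,\psi)\qquad\text{for all }\varphi,\psi\in V.$$

For the compact data spaces considered in [1], Theorem 5.1 has the following consequence.

**Corollary 7.2.** *Let $\Phi$ be a set of planar images, compact in the sup-norm. For every $\varepsilon>0$ there are a finite set $\mathcal S\subset\mathcal K_0$ and $\delta>0$ such that $\mathcal D^{\mathcal S}<\delta$ implies $d_G<\varepsilon$ on $\Phi\times\Phi$. In particular, $\mathcal D$ and $d_G$ induce the same topology on $\Phi$.*

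**Remark 7.3.** Independent samples from a parameter distribution with full support are almost surely dense. Both conclusions therefore hold almost surely once enough operators have been drawn at random.

## 8. Discussion and conclusions

For planar images, one linear layer of IENEOs followed by persistent homology forgets only the pose. In higher dimension this remains true on piecewise polynomial data, but it cannot hold on all data without leaving the class of linear GENEOs on $C_0(\mathbb R^n)$.

Our results concern exact convolutions, with no truncation of the kernels or sampling of the outputs. The size of $\mathcal S$ and the constant $C$ in Theorem 7.1 come from compactness, and we have no explicit bounds for them. Finding such bounds and describing all ambiguous pairs in dimension three are natural next problems.

## Appendix A. Additional propositions

Near the origin, the derivatives of $K_\tau$ of order $j\ge1$ are $O(|z|^{1-j})$. Hence $\tau\mapsto K_\tau$ is an analytic curve in $W^{n,1}$. It follows that $K_\tau*\varphi$ is $C^n$, tends to zero at infinity and is analytic in $\tau$.

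Put $N=n(n+3)/2$. This is the dimension of the space of pairs (gradient, Hessian), which we call *jets*. For $T=(\tau_1,\dots,\tau_N)$ in the open unit ball, define
$$\Pi_\varphi=(K_{\tau_1}*\varphi,\dots,K_{\tau_N}*\varphi):\mathbb R^n\to\mathbb R^N .$$
Since $m>N$, the constraint $\sum\tau_i^2=1$ can be met by adding Gaussians with coefficient zero. Thus $\mathcal D(\varphi,\psi)=0$ implies $\mathrm{Dgm}(a\cdot\Pi_\varphi)=\mathrm{Dgm}(a\cdot\Pi_\psi)$ for all $a\in\mathbb R^N$.

**Proposition A.1.**

1. *Consider a linear relation among the values and jets of $k*\varphi$ and $k*\psi$ at finitely many points. If it holds for all $k=K_\tau$, or for all $k=|z|^{2j}$, then it holds for all smooth radial $k$.*
2. *If $\varphi\ne0$, then $S_\varphi\neq0$ on a dense open set, and each of the families $(P_j)_j$ and $(K_\tau*\varphi)_\tau$ spans an infinite-dimensional space.*

*Proof.* The even Taylor coefficients in $\tau$ of $e^{\tau^2/2\sigma^2}K_\tau$ are non-zero multiples of $|z|^{2j}e^{-|z|^2/2\sigma^2}$. Radial polynomials are $C^2$-dense among smooth radial functions on each ball. This gives (1).

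If all $P_j$ vanish, then all responses vanish, and so $\varphi=0$. Hence the profile of a non-zero image is non-zero off the zero set of a non-zero polynomial. Non-zero profiles at points with very different norms have disjoint supports, so they are linearly independent. Together with (1), this gives (2). ∎

In particular, if $S_\varphi=S_\psi$ on a non-empty open set, then $\varphi=\psi$.

**Proposition A.2.**

1. *If an analytic curve $j(\tau)$ spans a space of dimension at most $N$, then $j(\tau_1),\dots,j(\tau_N)$ span it for almost every $T$.*
2. *Let $Z\subset\mathbb R^d$ be open, with $d<N$. Let $Q(z,\tau)$ be analytic in $\tau$, with all $\partial_\tau^jQ$ of class $C^1$. For almost every $T$, any $z\in Z$ with $Q(z,\tau_i)=0$ for all $i$ satisfies $Q(z,\cdot)\equiv0$.*

*Proof.* In (1), a suitable minor is a non-zero analytic function of $T$.

In (2), suppose $Q(z,\cdot)\not\equiv0$ vanishes at each $\tau_i$. There are integers $j_i$ with $\partial_\tau^{j_i}Q(z,\tau_i)=0\ne\partial_\tau^{j_i+1}Q(z,\tau_i)$. For each choice of $(j_i)$, these conditions define a $C^1$ submanifold of $Z\times\mathbb R^N$ of dimension $d$. Its projection to $\mathbb R^N$ is null. ∎

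A non-degenerate critical point $x_0$ of $a_0\cdot\Pi_\varphi$ continues to a critical point $x(a)$ of $a\cdot\Pi_\varphi$, of the same type, for $a$ near $a_0$. Its value $c(a)$ satisfies $\nabla c(a)=\Pi_\varphi(x(a))$, so $c$ is $C^n$. If $\Pi_\varphi(x_0)\ne0$, then $c(a)\neq0$ for almost every $a$ near $a_0$.

**Proposition A.3.** *Let $\psi$ be any image. For almost every $a$ near $a_0$, every critical point $x'$ of $a\cdot\Pi_\psi$ with value $c(a)$ satisfies $\Pi_\psi(x')=\Pi_\varphi(x(a))$.*

*Proof.* On the open set where $\Pi_\psi(x')\ne\nabla c(a)$, the equation $a\cdot\Pi_\psi(x')=c(a)$ defines a $C^n$ manifold of dimension $N+n-1$. Its projection to the variable $a$ is critical exactly where $x'$ is critical for $a\cdot\Pi_\psi$. Apply Sard's theorem. ∎

**Proposition A.4.** *Let $f,f'$ be $C^n$ functions tending to zero at infinity, with $\mathrm{Dgm}(\pm f)=\mathrm{Dgm}(\pm f')$. Then $\sup f=\sup f'$. Moreover, let $x$ be a non-degenerate critical point of $f$ with value $c\ne0$, assumed to be a local maximum if $n\ge3$. Then $c$ is a critical value of $f'$.*

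*Proof.* The first claim follows from (1) with $u=v>0$.

Suppose $c$ is regular for $f'$. Then $r_f(u,v)$ is constant over regular values $u\le v$ near $c$, and the same holds for $-f$ near $-c$. Take regular values $u<c<v$ close to $c$. If $x$ is a local maximum, (1) gives $r_f(u,v)<r_f(u,u)$, a contradiction. For a local minimum, use $-f$.

Let $x$ be a saddle in the plane. If its two ascending sectors lie in different components of $\{f>c\}$, then two components of $\{f>v\}$ merge in $\{f>u\}$. Hence $r_f(u,v)<r_f(v,v)$, a contradiction. Otherwise, a simple closed curve in $\{f>c\}\cup\{x\}$ passes through $x$ from one ascending sector to the other. By the Jordan theorem it separates the two descending sectors, and the previous case applies to $-f$. ∎

Write $\hat\varphi(\xi)=\int e^{-i\xi\cdot y}\varphi(y)\,dy$. On the cylinder $S^{n-1}\times\mathbb R$, define the *far fields* $f^\varphi_\lambda(\omega,s)=e^{i\lambda s}\hat\varphi(\lambda\omega)$ for $\lambda\in\mathbb R$.

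**Proposition A.5.** *In the coordinates $x=(R+s)\omega$, each far field is a $C^2_{\rm loc}$ limit of complex-valued responses as $R\to\infty$. If $R_i\omega_i$ has a partner $R_i'\omega_i'$, where $R_i\to\infty$ and $\omega_i\to\omega$, then along a subsequence $R_i'-R_i\to s$, $\omega_i'\to\omega'$, and*
$$\hat\varphi(\lambda\omega)=e^{i\lambda s}\hat\psi(\lambda\omega')\qquad\text{for all }\lambda.\tag{2}$$

*Proof.* Use the kernel $e^{i\lambda(|z|-R)}$, smoothed near the origin. The function $|(R+s)\omega-y|-R$ converges smoothly to $s-y\cdot\omega$ on compact sets. The differences $R_i'-R_i$ are bounded because the two profiles have the same non-empty support. ∎

We turn to a non-zero piecewise polynomial image $\varphi$. The Fourier transform of a simplex with vertices $v_j$ is a constant multiple of $\sum_je^{-iv_j\cdot\xi}/\prod_{l\ne j}((v_j-v_l)\cdot\xi)$, and polynomial weights act by differentiation. Hence
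$$\hat\varphi(\xi)=\sum_{v\in A_\varphi}e^{-iv\cdot\xi}\,Q_v(\xi)/Q(\xi),\tag{3}$$
where $A_\varphi$ is finite, the $Q_v$ are non-zero polynomials, and $Q$ is a product of linear forms. If $\varphi$ is piecewise constant, each $Q_v/Q$ is homogeneous of degree $-n$.

A non-zero differential operator with constant coefficients preserves the convex hull of a compact support [16, Theorem 4.3.3]. Since $Q(-i\partial)\varphi$ has support $A_\varphi$, this set affinely spans $\mathbb R^n$.

Call $\omega$ *generic* for $\varphi$ if the numbers $v\cdot\omega$ are distinct and neither $Q$ nor the top-degree part of any $Q_v$ vanishes at $\omega$. We will use that exponentials with distinct frequencies are linearly independent over the rational functions.

**Proposition A.6.** *Let $\omega$ be generic for $\varphi$.*

1. *The real and imaginary parts of the far fields contain a coordinate system at $(\omega,0)$. For large $R$, the point $R\omega$ is visible, has non-zero profile, and is a non-degenerate local maximum of some response.*
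2. *Suppose $\varphi$ and $\eta\ne0$ are piecewise constant and $\omega$ is generic for both. For large $R$, the functional $k\mapsto k*\eta(R\omega)$ is not a linear combination of the components of $k\mapsto\nabla(k*\varphi)(R\omega)$.*

*Proof.* Each claim is an open condition on the values and jets of finitely many functions. By Proposition A.5, it suffices to check it at $(\omega,0)$ for the real span of the real and imaginary parts of the far fields. By (3), these do not all vanish there. Put $t_v=s-v\cdot\omega$. The covectors $dt_v$ span the cotangent space.

Suppose that the gradients do not span, or that no element has zero gradient and negative definite Hessian. By convex separation, the far fields are then annihilated by a non-zero real functional $L$ on jets whose second order part is a positive semidefinite quadratic form $\beta$ on covectors. In $Lf^\varphi_\lambda$, the rational coefficient of $e^{-i\lambda v\cdot\omega}$ is
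$$(Q_v/Q)(\lambda\omega)\,\big(-\lambda^2\beta(dt_v)+O(\lambda)\big).$$
Hence $\beta(dt_v)=0$ for all $v$, and so $\beta=0$. The bracket is now $i\lambda Lt_v+O(1)$, which gives $L=0$. This contradiction proves (1).

For (2), suppose $f^\eta_\lambda=df^\varphi_\lambda(\zeta)$ for a fixed tangent vector $\zeta$ and all $\lambda$. Terms of order $\lambda^{1-n}$ occur only on the right, and they give $dt_v(\zeta)=0$ for all $v$. So $\zeta=0$ and $\hat\eta(\lambda\omega)\equiv0$, against genericity. ∎

**Proposition A.7.** *Let $\varphi,\psi$ be non-zero and piecewise polynomial. For almost every $\omega$, each solution $(\omega',s)$ of (2) has the form $(M\omega,\,b\cdot M\omega)$, where $g(x)=Mx+b$ is an isometry with $\varphi=\psi\circ g$.*

*Proof.* For every $\omega'$, the function $\hat\psi(\lambda\omega')$ is a combination of the $e^{-i\lambda w\cdot\omega'}$, $w\in A_\psi$, with rational coefficients. To see this, multiply formula (3) for $\psi$ by its denominator, and differentiate in a generic direction once for each linear factor vanishing at $\omega'$.

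So, for $\omega$ generic for $\varphi$, a solution of (2) gives a map $\pi:A_\varphi\to A_\psi$ with
$$v\cdot\omega=\pi(v)\cdot\omega'-s\qquad(v\in A_\varphi).$$
There are finitely many maps $\pi$. Let $\Omega_\pi$ be the set of $\omega$ for which $\pi$ occurs, and discard the sets $\Omega_\pi$ that are null.

For a remaining $\pi$, choose affinely independent $v_0,\dots,v_n\in A_\varphi$. Let $g(x)=Mx+b$ be the affine map with $g(v_j)=\pi(v_j)$. The equations give $\omega=M^{\top}\omega'$ and $s=b\cdot\omega'$. Since $\Omega_\pi$ is not null, $M$ is invertible. The identity $|M^{-\top}\omega|=1$ on $\Omega_\pi$ then forces $M$ to be orthogonal. Now (2) says that $\hat\varphi$ and $\widehat{\psi\circ g}$ agree on the cone over $\Omega_\pi$, and hence everywhere by analyticity. ∎

## Appendix B. Proofs

### Proof of Proposition 4.2

(1) Let $x_0$ be visible with non-zero profile. By Propositions A.1 and A.2, we can choose $T$ such that:

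- $\Pi_\varphi(x_0)\neq0$;
- the jet of every response at $x_0$ is the jet of some $a\cdot\Pi_\varphi$;
- every $x'$ with $\Pi_\psi(x')=\Pi_\varphi(x_0)$ is a partner of $x_0$.

Choose $a_0$ giving a critical point at $x_0$ as in Definition 4.1. For almost every nearby $a$, Proposition A.4 shows that $c(a)$ is a critical value of $a\cdot\Pi_\psi$. Proposition A.3 then gives $a_i\to a_0$ and points $x_i'$ with
$$\Pi_\psi(x_i')=\Pi_\varphi(x(a_i))\to\Pi_\varphi(x_0)\ne0 .$$
The sequence $(x_i')$ is bounded, because $\Pi_\psi$ tends to zero at infinity. Any limit point is a partner of $x_0$.

Partners of a bounded sequence of points are bounded, by the support property of profiles. So the conclusion extends to the closure.

(2) Shrink the open set to a set $U$ on which profiles are non-zero and $n$ responses with compactly supported kernels form a chart $\Theta_\varphi$. The same kernels give a smooth, compactly supported map $\Theta_\psi$. Choose a non-zero regular value of $\Theta_\psi$ in $\Theta_\varphi(U)$. Over a neighbourhood of it, $\Theta_\psi$ has finitely many smooth inverse branches.

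Thus, on a smaller $U$, every $x$ has a partner among $h_1(x),\dots,h_r(x)$, for fixed diffeomorphisms $h_i$. The closed sets $\{S_\varphi=S_\psi\circ h_i\}$ cover $U$, so one of them contains a ball. ∎

### Proof of Proposition 5.2

Let $W$ be the span of the $P_j$. It is infinite-dimensional and stable under $\Delta$. Choose polynomials $p,q$ whose Jacobian is not identically zero. Take both in $W$ if possible; otherwise take $p\in W$ and $q$ linear. Let $H(u)$ be the Hessian of $u$ in the local coordinates $(p,q)$. Its entries are rational functions of $x$.

Suppose that $p,q\in W$ and $\det H(u)\not\equiv0$ for some $u\in W$. At every $x$ off an algebraic curve, the response $u-u_p(x)p-u_q(x)q$ has a non-degenerate critical point. Hence visible points are dense.

In the remaining cases $\det H(u)\equiv0$ for all $u\in W$; when $p,q$ cannot both be taken in $W$, this holds because $u_q=0$. By Proposition A.1 and the openness of the visible set, there are then no visible points. We show that $\varphi$ has a single mode.

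*Step 1: a common foliation.* Since $W\not\subset\mathrm{span}(1,p,q)$, some $H(u_0)$ is non-zero. Exchanging $p$ and $q$ if necessary, the rational function $w=(u_0)_p$ has $w_p\not\equiv0$. We work in a small rectangle for the coordinates $(w,q)$ on which $w_p\neq0$.

A linear space of singular real symmetric $2\times2$ matrices has dimension at most one. So every $H(u)$ is pointwise a multiple of $H(u_0)$. It follows that
$$u_p=\alpha(w),\qquad u_q=\beta(w),\qquad\beta'=\nu\alpha',$$
where $\alpha,\beta$ depend on $u$, and $\nu=w_q/w_p$ is a function of $w$ alone. Along a level curve of $w$ we have $du=(\beta-\nu\alpha)\,dq$ with a constant coefficient. Therefore
$$W\subset\mathrm{span}(1,q)\quad\text{on each level curve of }w.\tag{4}$$

*Step 2: the shape of the level curves.* The chain rule gives $\Delta u=\alpha\Delta p+\beta\Delta q+\alpha'|\nabla w|^2/w_p$. Hence
$$(\Delta u)_p=|\nabla w|^2\alpha''+B_1\alpha'+B_2\alpha+B_3\beta,$$
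with functions $B_i$ independent of $u$. The left side depends only on $w$, because $\Delta u\in W$.

Differentiate this identity along the level curves. If the derivative of $|\nabla w|^2$ were non-zero somewhere, then along a transversal arc $(\alpha,\alpha',\beta)$ would solve a linear differential system independent of $u$. Three numbers would determine $du$ on an open set, and we would get $\dim W\le4$. Thus $|\nabla w|^2$ is a function of $w$, and the gradient lines of $w$ are straight.

Let $X$ be a polynomial vector field parallel to $\nabla w$, with coprime components. It has finitely many zeros and is tangent to infinitely many entire lines. Two such lines can meet only at a zero of $X$. So infinitely many of them are parallel, or pass through one point $c$. Being polynomial, $X$ is then everywhere parallel to a fixed vector, or to $x-c$.

The level curves are therefore parallel segments or concentric arcs. By analyticity, (4) extends to the entire lines or circles. Lines are impossible: on a line where some $P_j$ is not identically zero, there are infinitely many independent profiles. So (4) holds on the circles $|x-c|=R$ for an interval of radii. Translate $c$ to the origin.

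*Step 3: Fourier modes.* The addition formula for the modified Bessel functions gives
$$\big(I_0(t|\cdot|)*\varphi\big)(Re^{i\theta})=\sum_{l\in\mathbb Z}I_l(tR)\,c_l(t)\,e^{il\theta},\tag{5}$$
where $c_l(t)=(-1)^l\int I_l(t|y|)e^{-il\arg y}\varphi(y)\,dy$. The Taylor coefficients of $c_l$ are moments that determine the $l$th angular mode of $\varphi$.

By (4), for $l\ge1$ and $t>0$ we have $I_l(tR)c_l(t)=\kappa(t,R)\,q_l(R)$. Here $\kappa$ is real and $q_l(R)$ is a Fourier coefficient of $q$. Suppose $c_l$ and $c_{l'}$ are both non-zero, with $l>l'\ge1$. Then for two distinct radii in the interval the ratio
$$\frac{I_l(tR_1)\,I_{l'}(tR_2)}{I_{l'}(tR_1)\,I_l(tR_2)}$$
is independent of $t$. But it tends to $1$ as $t\to\infty$ and to $(R_1/R_2)^{l-l'}$ as $t\to0$.

So at most one $c_l$ with $l\ge1$ is non-zero. Its argument is constant modulo $\pi$, and a rotation makes it real. Hence $\varphi$ has a single mode. ∎

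### Proof of Proposition 5.3

Identify the plane with $\mathbb C$. Call two angles $\theta,\theta'$ *linked* if they are the limit arguments of a sequence $x_i\to\infty$ and of a sequence of partners. Non-zero profiles occur on dense sets, so every $\theta$ is linked to some $\theta'$, and conversely. Linked angles satisfy (2) for some $s$, with $\omega=e^{i\theta}$ and $\omega'=e^{i\theta'}$.

*Step 1: an equation for linked angles.* Let $\mu_{pq}=\int y^p\bar y^q\varphi$ and $\nu_{pq}=\int y^p\bar y^q\psi$. Then
$$P_j(Re^{i\theta})=\sum_{p,q}(-1)^{p+q}\binom jp\binom jq\mu_{pq}\,e^{-i(p-q)\theta}R^{2j-p-q}.\tag{6}$$
Let $d$ be the least degree $p+q$ of a non-zero moment of either image. Compare (6) at partners, divide by $R^{2j-d}$ and pass to the limit. The sequences $j\mapsto\binom jp\binom j{d-p}$, for $d/2\le p\le d$, are independent, since their first non-zero terms occur at $j=p$. So all linked angles satisfy
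$$\mathrm{Re}\big(\mu_{pq}e^{-i(p-q)\theta}\big)=\mathrm{Re}\big(\nu_{pq}e^{-i(p-q)\theta'}\big)\tag{7}$$
whenever $p+q=d$.

We claim that, after translating the images, either both are radial, or (7) holds for some $p>q$ with $(\mu_{pq},\nu_{pq})\neq(0,0)$.

If no such pair exists in degree $d$, then $d=2a$, and the only non-zero moments of degree $d$ are $\mu_{aa}=\nu_{aa}$. Replacing $\varphi$ by $\varphi(\cdot+c)$ changes $\mu_{a+1,a}$ by $-(a+1)c\mu_{aa}$. We may thus assume $\mu_{a+1,a}=\nu_{a+1,a}=0$. Then
$$P_a=\mu_{aa},\qquad P_{a+1}(x)=(a+1)^2\mu_{aa}|x|^2+\mu_{a+1,a+1},$$
and likewise for $\psi$. No profile vanishes, so the two polynomials $P_{a+1}$ have the same range. Their constant terms therefore agree, and partners have exactly the same norm.

If the images are not both radial, let $e$ be the least degree of a non-zero moment with $p\ne q$. In the difference of the two expansions (6) at partners, the terms with $p+q<e$ do not involve the angles. Letting $R\to\infty$ shows that they vanish one after the other. The terms of degree $e$ then give (7) in that degree. This proves the claim.

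*Step 2: alignment of directions.* In the non-radial case, the two sides of (7) have the same range, so $|\mu_{pq}|=|\nu_{pq}|\ne0$. Equation (7) now leaves finitely many possibilities of the form $\theta'=\pm\theta+\text{const}$. One of them occurs for infinitely many $\theta$. After composing $\psi$ with an orthogonal map,
$$\hat\varphi(\lambda\omega)=e^{i\lambda s(\omega)}\hat\psi(\lambda\omega)\tag{8}$$
for all $\lambda$ and infinitely many $\omega$. In the radial case, (8) follows directly from (2).

*Step 3: the shift is a translation.* Let $F_l$ and $G_l$ be the homogeneous Taylor components of $\hat\varphi$ and $\hat\psi$, and let $G_d$ be the first non-zero one. Put $\Lambda=(F_{d+1}-G_{d+1})/G_d$. In (8) we have $is(\omega)=\Lambda(\omega)$ whenever $G_d(\omega)\ne0$.

The identities $F_l=\sum_j\Lambda^jG_{l-j}/j!$ between homogeneous rational functions hold on infinitely many lines, and hence identically. So $\hat\varphi=e^\Lambda\hat\psi$ on $\mathbb C^2\setminus\{G_d=0\}$.

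If $\Lambda$ had a pole, the meromorphic function $\hat\varphi/\hat\psi$ would have an essential singularity on a generic complex line. Thus $\Lambda$ is linear. It is imaginary in infinitely many real directions, so $\Lambda(\xi)=ib\cdot\xi$ with $b$ real. Hence $\varphi$ is a translate of $\psi$. ∎

### Proof of Proposition 5.4

Put both images in their normal forms. Every radial convolution of $\varphi$ has the form $f(R)+g(R)\cos l\theta$. Its supremum can therefore be computed on the two rays $\theta=0$ and $\theta=\pi/l$, which lie on axes of symmetry. The same holds for $\psi$ with its own rays. On either ray of $\varphi$, formula (5) becomes
$$u(R,t)=I_0(tR)A(t)+I_l(tR)B(t),$$
where $A,B$ are entire functions of exponential type, not both zero.

*Step 1: infinitely many partners.* On each ray, at most one $R>0$ satisfies $\partial_Ru(R,\cdot)\equiv0$. Indeed, this condition gives $I_l'(tR)/I_0'(tR)=-A(t)/B(t)$. The non-constant function $I_l'/I_0'$ has a limit at $+\infty$, so no non-trivial dilation preserves it.

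By Propositions A.1 and A.2, we can choose $T$ such that:

- the image of $\Pi_\varphi$ spans $\mathbb R^5$;
- $\partial_R\Pi_\varphi$ vanishes at most once on each open ray;
- for $x,x'$ on open rays, $\Pi_\varphi(x)=\Pi_\psi(x')$ implies $S_\varphi(x)=S_\psi(x')$.

By Proposition A.4, $\sup a\cdot\Pi_\varphi=\sup a\cdot\Pi_\psi$ for every $a$. So the compact sets $\Pi_\varphi(\text{rays})\cup\{0\}$ and $\Pi_\psi(\text{rays})\cup\{0\}$ have the same convex hull $E$. This hull spans $\mathbb R^5$, and its extreme points belong to both sets.

Suppose $E$ were a polytope. A vertex maximises an open set of linear forms, so a vertex $\Pi_\varphi(x)$ with $x$ on an open ray has $\partial_R\Pi_\varphi(x)=0$. There would be at most three non-zero vertices, which cannot span $\mathbb R^5$.

Hence $E$ has infinitely many extreme points. Some ray of $\varphi$ and some ray of $\psi$ therefore carry infinitely many pairs of partners, at distinct radii $R_i$ and distinct radii $R_i'$. Rotate both rays onto the positive first axis. Both images are now even in the second variable.

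*Step 2: the radii differ by a constant.* Set
$$b=\limsup_{t\to+\infty}t^{-1}\log(|A(t)|+|B(t)|).$$
This is finite, because a non-zero entire function of exponential type cannot decay faster than every exponential along a ray [17, Chapter 5]. We claim that
$$\limsup_{t\to+\infty}t^{-1}\log|u(R,t)|=R+b\tag{9}$$
for all but at most one $R>0$.

The inequality $\le$ is clear. If it were strict at two radii, then $A+B\,I_l(tR)/I_0(tR)=O(e^{(b-\varepsilon)t})$ at both, for some $\varepsilon>0$. Now $I_l(x)/I_0(x)=1-l^2/(2x)+O(x^{-2})$. Subtracting the two estimates gives $B=O(te^{(b-\varepsilon)t})$, and then the same bound for $A$. This contradicts the definition of $b$.

The left side of (9) depends only on the profile. If $b'$ is the corresponding constant for $\psi$, then $R_i'=R_i+b-b'$ for infinitely many $i$.

*Step 3: conclusion.* Let $\eta=\varphi-\psi(\cdot+(b-b')e_1)$. Its polynomials $P_j$ vanish at infinitely many points of the first axis, and hence on all of it. By evenness, so do their normal derivatives. The first non-zero $P_j$ would be harmonic with zero Cauchy data on a line, which is impossible. Hence $\eta=0$. ∎

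### Proof of Theorem 5.1

Congruent images satisfy $\mathcal D=0$. Conversely, assume $\mathcal D(\varphi,\psi)=0$. If one image is zero, the equality of suprema in Proposition A.4 shows that all convolutions of the other with the $K_\tau$ vanish, so it is zero too.

Suppose both are non-zero. If one has a visible point, Proposition 4.2(2) shows that the other has one as well. Both visible sets are then dense, by Proposition 5.2. Proposition 4.2(1), applied in both directions, gives equal sets of non-zero profiles, and Proposition 5.3 concludes. If neither image has a visible point, apply Propositions 5.2 and 5.4. ∎

### Proof of Theorem 6.1

Write $w=x_1+ix_2$ and $z=x_3$. The polynomials
$$Y_\varepsilon=\mathrm{Im}(w^3)\,\big(\mathrm{Re}(w^3)+\varepsilon z(8z^2-3|w|^2)\big)$$
are harmonic and homogeneous of degree six. Let $M_\varepsilon$ be the maximum of $|Y_\varepsilon|$ on the unit sphere.

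*Step 1: for small $\varepsilon$, the critical values of $Y_\varepsilon$ on the sphere lie in $\{0,\pm M_\varepsilon\}$.* At a critical point, $\nabla Y_\varepsilon=6Y_\varepsilon x$. So critical points with non-zero value lie in $\mathbb R^3$.

On $S^2$, put $\rho=|w|$, $\alpha=3\arg w$ and $Z(z)=11z^3-3z$. Then $Y_\varepsilon=\rho^3\sin\alpha\,(\rho^3\cos\alpha+\varepsilon Z)$. At a critical point with non-zero value, differentiation in latitude and longitude gives
$$3z(2\rho^3\cos\alpha+\varepsilon Z)=\varepsilon\rho^2Z',\qquad \cos\alpha\,(2\rho^3\cos\alpha+\varepsilon Z)=\rho^3 .$$
Together these yield $3z\rho=\varepsilon Z'\cos\alpha$. So $\rho=O(\varepsilon)$ or $z=O(\varepsilon)$.

If $\rho=O(\varepsilon)$, then $|Z|$ is close to $8$, and the first equation gives $\varepsilon=O(\rho^3)=O(\varepsilon^3)$. This forces $\varepsilon=\rho=0$, where $Y_\varepsilon$ vanishes. Hence $z=O(\varepsilon)$, and the second equation gives $\cos2\alpha=O(\varepsilon)$.

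The point is thus close to one of the twelve non-degenerate extrema of $Y_0$. Each of these continues to a unique critical point of $Y_\varepsilon$. The isometries $(w,z)\mapsto(\bar w,z)$ and $(w,z)\mapsto(e^{i\pi/3}\bar w,-z)$ change the sign of $Y_\varepsilon$, and they generate a group that is transitive on the twelve points. So the twelve critical values have the same modulus.

*Step 2: the diagrams are constant.* Take a smooth, non-zero $\chi\ge0$ supported in $(1/2,1)$. For $0\le\varepsilon\le\varepsilon_0$, set
$$\varphi_\varepsilon(x)=\chi(|x|)\,\big(1+Y_\varepsilon(x)/M_\varepsilon\big).$$
By the Funk–Hecke formula,
$$\mu*\varphi_\varepsilon(r\omega)=f(r)+g(r)Y_\varepsilon(\omega)/M_\varepsilon,$$
where $f,g$ are independent of $\varepsilon$, are smooth for $r>0$ and tend to zero at infinity. The value at the origin is also independent of $\varepsilon$.

At a critical point with $g(r)\ne0$, Step 1 shows that the value is a critical value of $f$, $f+g$ or $f-g$. At one with $g(r)=g'(r)=0$, it is a critical value of $f$. The remaining zeros of $g$ are countable. So all critical values lie in one null set, independent of $\varepsilon$.

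For non-zero $u<v$ outside this set, the level sets are compact and regular throughout the family. The pairs of sublevel sets are therefore isotopic. Thus, in every degree, the persistent Betti numbers are independent of $\varepsilon$ on a dense set of pairs $(u,v)$, and so are the diagrams.

*Step 3: the images are not congruent.* A congruence between $\varphi_0$ and $\varphi_\varepsilon$ preserves their common radial support. It is therefore linear and carries $Y_0$ to a multiple of $Y_\varepsilon$. The first partial derivatives of $Y_0$ span a space of dimension two. For $\varepsilon\ne0$, those of $Y_\varepsilon$ span a space of dimension three, as the coefficient of $z^3$ shows. So no congruence exists.

The infimum defining $d_G$ is attained for these images. Hence $\varepsilon\mapsto d_G(\varphi_0,\varphi_\varepsilon)$ is continuous and non-constant, and it takes uncountably many values. ∎

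### Proof of Theorem 6.2

(1) We may assume $\varphi\ne0$. For generic $\omega$ and large $R$, the point $R\omega$ has a partner, by Propositions A.6 and 4.2. In particular $\psi\ne0$. Proposition A.5 gives a solution of (2) for almost every $\omega$, and Proposition A.7 gives a congruence.

(2) Suppose that the jets of the responses of $\varphi$ at some point $x$ fill $\mathbb R^N$. The same holds near $x$, and these points are visible. If $\mathcal D(\varphi,\psi)=0$, take $h$ as in Proposition 4.2(2) on a ball of such points.

Since $\Delta k$ is radial whenever $k$ is, the operator
$$f\mapsto\Delta f-\big(\Delta(f\circ h^{-1})\big)\circ h$$
annihilates every response of $\varphi$. At each point it depends only on the jet of $f$, so it is zero. Its second order part shows that $Dh$ is orthogonal everywhere. Thus $h$ is the restriction of an isometry $g$, and $\varphi=\psi\circ g$ by Proposition A.1.

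It remains to show that the condition on jets holds on an open dense set. Fix $x\in B$. Place unit masses at points $x-r_i\omega_i\in B$, with distinct $r_i>0$ and with the matrices $\omega_i\omega_i^{\top}$ spanning the symmetric matrices. The response to a kernel $\kappa(|z|)$ has gradient $\sum\kappa'(r_i)\omega_i$ at $x$. Its Hessian is $\sum\kappa''(r_i)\omega_i\omega_i^{\top}$ plus terms in the $\kappa'(r_i)$. So all jets occur.

Fix $N$ kernels giving independent jets. The determinant of their jets at $x$ is a continuous polynomial function of $\varphi\in C_0(B)$. It is non-zero on a smoothing of the masses, and hence on an open dense set. ∎

### Proof of Theorem 7.1

Both pseudo-metrics scale linearly when the two images are multiplied by the same positive number. By compactness of the unit sphere of $V\times V$, it suffices to find $\mathcal S$ and $C$ near each pair $(\varphi,\psi)\ne(0,0)$.

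If the two images are not congruent, Theorem 6.2 gives a separating kernel. By stability it can be taken in $\mathcal K_0$, and it gives the estimate near the pair.

Suppose instead that $\varphi=\psi\circ g\ne0$. The symmetry group $\Gamma$ of $\varphi$ is finite, since it preserves the full-dimensional polytope $\mathrm{conv}A_\varphi$. Let $V'$ be the span of the spaces $V\circ\gamma$ and $V\circ g\circ\gamma$, for $\gamma\in\Gamma$, and put $d=\dim V'$. By invariance, it suffices to treat pairs $(\varphi+\eta_1,\varphi+\eta_2)$ with small $\eta_1,\eta_2\in V'$.

Call $(K,x)$ *clean* if $x$ is a non-degenerate local maximum of $K*\varphi$ with non-zero value, and all critical points at that level lie in $\Gamma x$. Clean pairs persist under small changes of the parameters of $K$.

*Step 1: given non-zero $\eta^1,\dots,\eta^r\in V'$, there is a clean pair with $K\in\mathcal K$ and $K*\eta^j(x)\ne0$ for all $j$.*

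Choose $\omega$ generic for $\varphi$ and all the $\eta^j$, and such that Proposition A.7 holds for the pair $(\varphi,\varphi)$. We claim that, for large $R$, every point with the same profile as $R\omega$ lies in its $\Gamma$-orbit.

Otherwise, take offending points $x_i'$ for $R_i\to\infty$. By Propositions A.5 and A.7, along a subsequence there is $\gamma\in\Gamma$ with
$$\gamma^{-1}x_i'=(R_i+s_i)\omega_i,\qquad(\omega_i,s_i)\to(\omega,0).$$
The far fields contain a chart at $(\omega,0)$. For large $R$, the responses converging to this chart are jointly injective on a fixed neighbourhood of $(\omega,0)$. Hence $\gamma^{-1}x_i'=R_i\omega$, a contradiction.

Fix a large $R$ and put $x_0=R\omega$. By Propositions A.1, A.2 and A.6, we can choose $T$ such that:

- $\Pi_\varphi(x_0)\neq0$, and its fibre is $\Gamma x_0$;
- $\Pi_\varphi$ is an immersion at $x_0$, and no $\Pi_{\eta^j}(x_0)$ lies in the image of $d\Pi_\varphi(x_0)$;
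- some $a\cdot\Pi_\varphi$ has a non-degenerate local maximum at $x_0$.

The vectors $a$ in the last item form an open subset of the annihilator of the image of $d\Pi_\varphi(x_0)$. Choose one of them, $a_0$, with $a_0\cdot\Pi_{\eta^j}(x_0)\ne0$ for all $j$.

The map $\Pi_\varphi$ is $\Gamma$-invariant, injective near $x_0$, and proper over $\mathbb R^N\setminus\{0\}$. So the fibre of $\Pi_\varphi(x)$ is $\Gamma x$ for all $x$ near $x_0$. Proposition A.3, with $\psi=\varphi$, now gives the required clean pair for almost every $a$ near $a_0$.

*Step 2: choice of the operators.* We choose clean pairs $(K_i,x_i)$, for $1\le i\le d|\Gamma|$, such that any $d$ of the functionals $\ell_i(\eta)=K_i*\eta(x_i)$ are independent on $V'$. This is done by induction. For every set of at most $d-1$ functionals already chosen, pick a non-zero vector in their common kernel, and apply Step 1 to these vectors.

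Since $L^1$-close kernels can have distant parameters, we check separately that the $K_i$ may be taken in $\mathcal K_0$. The parameter set is compact and maps continuously into $W^{n,1}$, so the $L^1$ and $W^{n,1}$ topologies agree on $\mathcal K$. Cleanness and independence are open conditions in the latter. Thus we can take $\mathcal S=\{K_i\}\subset\mathcal K_0$.

For small $\eta$, let $c_i(\eta)$ be the local maximum value of $K_i*(\varphi+\eta)$ near $x_i$. This function is $C^1$, with differential $\ell_i$ at zero. Hence any $d$ of the $c_i$ form a bi-Lipschitz chart near zero in $V'$.

*Step 3: the estimate.* Fix $i$ and put $c=c_i(0)$. Take a small closed ball $B$ about $x_i$ in which $x_i$ is the only critical point of $K_i*\varphi$ and its strict maximum. Choose $\delta>0$ such that $K_i*\varphi<c-3\delta$ on $\partial B$, and such that $I=[c-3\delta,c+3\delta]$ contains neither zero nor another critical value.

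For small $\eta$, the critical values of $K_i*(\varphi+\eta)$ in $I$ are exactly the numbers $c_i(\eta\circ\gamma)$, for $\gamma\in\Gamma$. They all lie within $\delta/2$ of $c$.

By (1) with $u=c-2\delta$, the diagram of $K_i*(\varphi+\eta_1)$ has a point born before $c-2\delta$ and dying at $c_i(\eta_1)$. For small $\eta_1,\eta_2$, the two diagrams are at distance less than $\delta/2$. Any matching of cost less than $\delta/2$ sends this point to an off-diagonal point dying in $I$. Therefore some $\gamma_i\in\Gamma$ satisfies
$$|c_i(\eta_1)-c_i(\eta_2\circ\gamma_i)|\le\|K_i\|_1\,\mathcal D^{\mathcal S}(\varphi+\eta_1,\varphi+\eta_2).$$
There are $d|\Gamma|$ indices, so one element $\gamma$ occurs for $d$ of them. Step 2 gives
$$d_G(\varphi+\eta_1,\varphi+\eta_2)\le\|\eta_1-\eta_2\circ\gamma\|_\infty\le C\,\mathcal D^{\mathcal S}(\varphi+\eta_1,\varphi+\eta_2).\qquad∎$$

### Proof of Corollary 7.2

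The pairs in $\Phi\times\Phi$ with $d_G\ge\varepsilon$ form a compact set. By Theorem 5.1 and stability, it is covered by the open sets $\{\mathcal D^{\{K\}}>0\}$, for $K\in\mathcal K_0$. Take $\mathcal S$ from a finite subcover, and let $\delta$ be a positive lower bound for $\mathcal D^{\mathcal S}$ on that compact set. ∎
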